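# Algorithmic Threshold for Restricted Isometry Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the restricted isometry constants (RICs) of a Gaussian random matrix can be exhibited by a noise-stable search for ill-conditioned submatrices. The matrix has $N$ columns and $\alpha N$ rows, and the sparsity is $\rho N$, with $0<\rho<\alpha<1$ fixed. The answer is a pair of eigenvalue thresholds given by one scalar stochastic control problem. Message passing approaches both in $O(N^2)$ operations. Neither stable searches nor normalized polynomials of degree $o(N)$ can pass them. As $\rho\to0$ with $\rho\log(1/\rho)=O(\alpha)$, the thresholds give both RICs to leading order. When $\alpha$ is fixed and $\Delta=\alpha-\rho$ is small, three scales separate. The true minimum eigenvalue is $e^{-\Theta(1/\Delta)}$, and stable searches reach $e^{-\Theta(\log^2(1/\Delta))}$. Exchange Monte Carlo with single-column updates and subexponentially many temperatures, started in equilibrium, is trapped for an exponential time already at eigenvalues polynomial in $\Delta$.

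## I. Introduction

Compressed sensing recovers an $S$-sparse signal in $\mathbb R^N$ from $M<N$ linear measurements. Recovery of all such signals is guaranteed when the restricted isometry constants (RICs) of the measurement matrix are small [1]. These constants are extreme eigenvalues over all submatrices of $S$ columns, so they cannot be obtained by enumeration.

For Gaussian matrices, the RICs have been approached from two sides. Upper bounds come from large deviations [1]–[3] and Gaussian comparison [4]. Lower bounds come from numerical searches for ill-conditioned submatrices [5]. Sakata and Kabashima [6] identified the RICs with the zero-points of an entropy of submatrices. They computed this entropy under the replica symmetric assumption and tested it by exchange Monte Carlo (EMC) sampling [7]. Their estimate stays above the numerical lower bound, and the sampled entropy falls short of the predicted one in the tails. They suggested replica symmetry breaking as the cause of the latter discrepancy. A second cause is possible: the submatrices in the tails may exist and yet be impossible to find. Exact free energies, such as the one recently obtained for the related Hopfield model [8], do not by themselves address this possibility.

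This paper determines the part of the eigenvalue range that a stable search can find, for every fixed $S/N$ and $M/N$. The algorithm is a form of incremental message passing [9]–[11]. Matching obstructions for Lipschitz algorithms are known for spin glasses [12], perceptrons [13] and random polynomial equations [14]. They rest on the branching overlap gap property and need concentration of overlaps. Huang and Sellke [15] excluded polynomials of degree $o(N)$ using simpler overlap gaps, and asked whether the branching argument could be combined with theirs. We achieve such a combination for the RIC problem, with no concentration assumption.

We then evaluate the thresholds in two limits. For very sparse vectors, the search finds the RICs to leading order. When $S$ is close to $M$, it misses the minimum eigenvalue by an enormous factor. In that regime we also prove that EMC is trapped in local minima, however its temperatures are chosen.

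## II. Restricted isometry constant and its numerical evaluation

Fix $0<\rho<\alpha<1$, and let $M=\lfloor\alpha N\rfloor$ and $S=\lfloor\rho N\rfloor$. The entries of $A\in\mathbb R^{M\times N}$ are independent $N(0,1/M)$ variables. Let $\Sigma$ be the set of $S$-sparse unit vectors. We write $H(\cdot)$ for the binary entropy, and "w.h.p." for probability tending to one as $N\to\infty$.

**Definition 1 (RICs).** Let $\lambda^*_{\min}$ and $\lambda^*_{\max}$ be the minimum and maximum of $\|Ax\|^2$ on $\Sigma$. The RICs are $\delta_S^{\min}=1-\lambda^*_{\min}$ and $\delta_S^{\max}=\lambda^*_{\max}-1$.

A *search* is a measurable map $A\mapsto x(A)\in\Sigma$, possibly using an independent random seed. Its value $\|Ax(A)\|^2$ gives a lower bound on one of the RICs. We call $(A,A')$ a *$\tau$-pair* if
$$A'=e^{-\tau}A+\sqrt{1-e^{-2\tau}}\,Z,$$
where $Z$ is an independent copy of $A$. The law of a $\tau$-pair is symmetric.

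**Definition 2 (Stability).** A sequence of searches is *$\eta$-stable* if there are $\tau_N\le1$ with $N\tau_N\to\infty$ such that $\|x(A)-x(A')\|\le\eta$ w.h.p. for a $\tau_N$-pair with a common seed.

We use three known facts.

**(G1) Concentration** [16]. If $F$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2M}$. Hence $\mathbb P(F\ge\mathbb EF+t)\le e^{-Mt^2/2L^2}$, and a change of measure with density at most $e^R$ raises the mean of $F$ by at most $L\sqrt{2R/M}$. Also, $\|A\|\le K_\alpha$ outside an event of probability $e^{-N}$.

**(G2) Comparison** [17]. Let $G\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$ be standard Gaussian. Let $z$ and $f$ be continuous on a compact set, with $\|z\|\le3$. For $|b|\le1$ and an absolute constant $C$,
$$\mathbb E\max_d\{b(\|Gz(d)\|-\sqrt m\|z(d)\|)+f(d)\}\le\mathbb E\max_d\{b\langle g,z(d)\rangle+f(d)\}+C.$$
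This is the Slepian ($b>0$) or Gordon ($b<0$) comparison of $y^{\rm T}Gz+g_0\|z\|$ with $\|z\|\langle h,y\rangle+\langle g,z\rangle$, for unit $y$ and standard Gaussian $g_0,h$.

**(G3) Least singular value** [18], [19, Prop. A.3]. Let $2\le n\le m\le M$ and $d=m-n+1$. An $m\times n$ matrix with independent $N(0,1/M)$ entries has least singular value at most $t$ with probability at most $(eMt/d)^d$.

## III. Problem setup and formalism

The thresholds are described through a single coordinate of the output.

**Definition 3.** Let $(\mathcal F_t)_{0\le t\le1}$ be a filtration, $B$ an $\mathcal F$-Brownian motion, and $X$ a real random variable. The triple $(X,B,\mathcal F)$ is *admissible* if
$$\mathbb EX^2=1,\qquad \mathbb P(X\ne0)\le\rho,\qquad \mathbb E\big[\mathbb E(X|\mathcal F_t)^2\big]\ge t\quad(0\le t\le1).\tag{1}$$
Define $a\in L^2[0,1]$ by $\mathbb E[XB_t]=\int_0^ta$. The *value* of the triple is
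$$\int_0^1\Big(1+\frac{a(t)}{\sqrt\alpha}\Big)^2dt.\tag{2}$$
The infimum and supremum of the values are denoted by $\Lambda_{\min}$ and $\Lambda_{\max}$.

Here $X$ represents $\sqrt Nx_i$, and $B$ represents the cavity field on column $i$. The last condition in (1) expresses causality: a part of the field is available only after a part of $x$ of equal norm has been fixed.

**Theorem 1.** Let $0<\rho<\alpha<1$ and $\gamma>0$.

(a) For every $\eta>0$ and each $\Lambda\in\{\Lambda_{\min},\Lambda_{\max}\}$, there is an $\eta$-stable search whose value is within $\gamma$ of $\Lambda$ w.h.p. It uses a bounded number of multiplications by $A$ and $A^{\rm T}$, and $O(N^2)$ operations.

(b) There are $\eta,c>0$ with the following property. For any search, let $E$ be the event that its value lies outside $[\Lambda_{\min}-\gamma,\Lambda_{\max}+\gamma]$. For every $\tau\in(0,1]$, a $\tau$-pair satisfies
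$$\mathbb P\big(A,A'\in E,\ \|x(A)-x(A')\|\le\eta\big)\le e^{1-c\tau N}.\tag{3}$$

**Corollary 1.** With $\eta$ and $E$ as in (b), every $\eta$-stable search has $\mathbb P(E)\to0$. If $p:\mathbb R^{M\times N}\to\mathbb R^N$ is a polynomial of degree $D=o(N)$ with $\mathbb E\|p(A)\|^2=O(1)$, then any search satisfies $\mathbb P(A\in E,\ \|x(A)-p(A)\|\le\eta/3)\to0$.

**Proof:** By the Hermite expansion, an event of probability $P$ holds for both members of a $\tau$-pair with probability at least $P^2$. With (3), this gives the first claim. The same expansion gives $\mathbb E\|p(A)-p(A')\|^2\le2D\tau\,\mathbb E\|p\|^2$. The second claim follows by taking $1/N\ll\tau\ll1/D$. $\square$

The next theorem converts the two-matrix event in (3) into a martingale whose increments are small and spread over many directions. It replaces the tree of solutions used in [12]. The use of reversibility to retain success and stability together is inspired by [15].

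**Theorem 2.** Let $\epsilon,\theta\in(0,1/6)$ and $\tau\in(0,1]$. Let $x$ map a set $E$ of matrices measurably into the unit ball. Suppose that a $\tau$-pair satisfies
$$P_0=\mathbb P\big(A,A'\in E,\ \|x(A)-x(A')\|\le\epsilon/2\big)>0.$$
Then, with $R=C(\epsilon,\theta)(1+\log(1/P_0))/\tau$, there are a Markov chain $A_0,\dots,A_n$ with $n\le1+32/\epsilon^2$ and vectors $m_k=m_k(A_k)$ in the unit ball such that:

1. $A_n\in E$ and $m_n=x(A_n)$.
2. The law of $A_0$ has density at most $e^R$ with respect to that of $A$. The $k$th transition has density at most $e^R$ with respect to that of a $\tau_k$-pair. The $\tau_k$ are deterministic, and $e^{-\tau_1}\le\theta$.
3. The increments $d_k=m_k-m_{k-1}$ satisfy $\|d_k\|\le\epsilon$, $\mathbb E[d_k|A_{k-1}]=0$ and $\mathbb E[d_kd_k^{\rm T}|A_{k-1}]\preceq\theta I$.

**Proof:** Put $\Gamma=1+1/(2\theta)$ and $\psi(v)=(1-\|v\|^2/\epsilon^2)_+$. For a map $m$ with domain $D$ and a $t$-pair, define
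$$w(A)=\max_c\mathbb E\big[1_D(A')\,\psi(m(A')-c)^\Gamma\,\big|\,A\big],\qquad W(m,t)=\mathbb Ew(A).$$
Where $w(A)>0$, let $c(A)$ be a measurable maximizer. Let $\nu_A$ be the conditional law of $A'$ reweighted by $1_D\,\psi(m-c(A))^{\Gamma-1}$. Its density is at most $1/w(A)$.

The gradient in $c$ vanishes at $c(A)$, so $c(A)$ is the mean of $m$ under $\nu_A$. With $v=m(A')-c(A)$, nonpositivity of the Hessian reads
$$\frac{2(\Gamma-1)}{\epsilon^2}\,\mathbb E[1_D\psi^{\Gamma-2}vv^{\rm T}|A]\preceq\mathbb E[1_D\psi^{\Gamma-1}|A]\,I.$$
Since $\psi\le1$, the covariance of $m$ under $\nu_A$ is at most $\theta I$. Also, $\|v\|\le\epsilon$ under $\nu_A$.

Write $W=W(m,t)$ and $D^+=\{w\ge W/2\}$, so that $\mathbb E[w;D^+]\ge W/2$. Let $D^*\subset D^+$ be the part where $\mathbb E_{\nu_A}\|v\|^2>\epsilon^2/32$. One of two moves applies.

*Averaging.* Suppose $\mathbb E[w;D^*]\ge W/4$. Replace $m$ by the map $c$ with domain $D^*$. By the symmetry of the pair,
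$$W(c,t)\ge\mathbb E\big[1_{D^*}(A)1_D(A')\psi(c(A)-m(A'))^\Gamma\big]\ge W/4.$$
This move lowers $\sup\|m\|^2$ by at least $\epsilon^2/32$, so it occurs at most $32/\epsilon^2$ times.

*Doubling.* Otherwise $\mathbb E[w;D^+\setminus D^*]\ge W/4$. For $A\in D^+\setminus D^*$, Markov's inequality under $\nu_A$ gives
$$\mathbb P(A'\in D,\ \|v\|\le\epsilon/4\mid A)\ge w(A)/2.$$
Two conditionally independent copies of $A'$ form a $2t$-pair. The Cauchy–Schwarz inequality therefore gives $W(m,2t)\ge(3/4)^\Gamma(W/8)^2$. Replace $t$ by $2t$.

Start from $(x,\tau)$, where $W\ge(3/4)^\Gamma P_0$, and apply moves until $t\ge\log(1/\theta)$. Let $C_0=\log(64(4/3)^\Gamma)$. The quantity $(\log(1/W)+C_0)/t$ does not increase under doubling, and it increases by at most $(\log4)/\tau$ under averaging. As $t\le2\log(1/\theta)$, we have $2/W\le e^R$ throughout.

At the final stage, draw $A_0$ from the Gaussian law conditioned on $D^+$, which has probability at least $W/2$. Put $m_0=c(A_0)$ and draw $A_1$ from $\nu_{A_0}$. Continue with the maps and kernels of the averaging moves in reverse order. $\square$

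## IV. Threshold analysis for Gaussian random matrix

This section proves Theorem 1(b). Part (a) is proved in Appendix B.

By conditioning on the seed, we may take the search to be deterministic. Fix a small $\epsilon$ and put $\eta=\epsilon/2$. If no $c$ works in (3), there is a sequence of counterexamples with $(1+\log(1/P_0))/\tau=o(N)$. Apply Theorem 2 with $\theta\to0$ so slowly that $R=o(N)$, and pass to a subsequence on which $n$ is constant. We will construct an admissible triple whose value is within $O(\epsilon)$ of $\|A_nm_n\|^2$. For small $\epsilon$, this contradicts $A_n\in E$.

Below, $o(1)$ denotes convergence in probability under the law of the chain. By property 3,
$$\langle v,d_k\rangle=o(1)\quad\text{for every bounded }v\text{ determined by }A_0,\dots,A_{k-1}.\tag{4}$$

*Step 1: the recursion.* Put $p_k=\exp(-2\sum_{j>k}\tau_j)$ and $s_k=p_k-p_{k-1}$. Then $p_n=1$, $p_0=o(1)$, and
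$$\sqrt{p_k}A_k=\sqrt{p_{k-1}}A_{k-1}+\sqrt{s_k}Z_k.$$
Given the past, $Z_k$ has density at most $e^R$ with respect to the law of $A$. Define
$$r_k=\sqrt{p_k}A_km_k,\qquad v_k=p_{k-1}\|d_k\|^2+s_k\|m_k\|^2.$$
By (G1), $\|r_0\|=o(1)$. By (4),
$$\sum_{j\le k}v_j=p_k\|m_k\|^2+o(1).\tag{5}$$

For $\zeta>0$, define a partition $\mathcal P_k$ of the column indices. An index $i$ is made a singleton if $\sqrt N|m_{j,i}|>1/\zeta$ for some $j\le k$. The other indices are grouped by the values $(\lfloor\sqrt Nm_{j,i}/\zeta\rfloor)_{j\le k}$. Let $\Pi_k$ be the projection that averages over the classes. Then $\|m_j-\Pi_km_j\|\le\zeta$ for $j\le k$.

Let $I$ be a uniform index. For a partition $\mathcal P$, define
$${\rm w}_{\mathcal P}(d)=\max_g\sqrt N\,\mathbb E[d_I\,g],$$
where $g$ ranges over standard normal variables independent of the class of $I$. Put ${\rm w}_k={\rm w}_{\mathcal P_{k-1}}(d_k)$. The following lemma is proved in Appendix A.

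**Lemma 1.** If $\zeta\to0$ sufficiently slowly, there are $y_k,y_k'$ with $y_k^2+y_k'^2\le{\rm w}_k^2/\alpha$ such that
$$\|r_k\|=\Big[(\|r_{k-1}\|+\sqrt{s_k}\,y_k)^2+(\sqrt{v_k}+\sqrt{p_k}\,y_k')^2\Big]^{1/2}+o(1).\tag{6}$$

*Step 2: a scalar model.* For a given realization of the chain, put $X=\sqrt Nm_{n,I}$. Then $\mathbb EX^2=1$ and $\mathbb P(X\ne0)\le\rho$.

Take the conditional law of $g$ given $I$ that attains ${\rm w}_k$, and average it over each class of $\mathcal P_k$. Draw $g_1,\dots,g_n$ from these laws, independently given $I$. Let $\mathcal G_k$ be generated by $g_1,\dots,g_k$ and the $\mathcal P_k$-class of $I$. Given the $\mathcal P_{k-1}$-class, the variables $g_1,\dots,g_{k-1}$ are independent of $(I,g_k)$. Hence $g_k$ is standard normal and independent of $\mathcal G_{k-1}$.

The vector $\bar g_k=N^{-1/2}(\mathbb E[g_k|I=i])_i$ has norm at most one and is determined by $A_0,\dots,A_k$. It satisfies $\Pi_{k-1}\bar g_k=0$ and $|\langle\bar g_k,d_k\rangle-{\rm w}_k|\le2\zeta$. Applying (4) to the later increments gives
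$$c_k:=\mathbb E[Xg_k]=\langle\bar g_k,m_n\rangle={\rm w}_k+o(1).$$
Similarly,
$$q_k:=\mathbb E[\mathbb E(X|\mathcal G_k)^2]\ge\|\Pi_km_n\|^2\ge2\langle m_n,\Pi_km_k\rangle-\|m_k\|^2=\|m_k\|^2-o(1).$$
Together with (5) and $\|m_k\|^2\le\|m_{k-1}\|^2+\epsilon^2+o(1)$, this yields
$$\sum_{j\le k}v_j\le q_{k-1}+\epsilon^2+o(1),\qquad \sum_{j\le n}v_j=1+o(1).\tag{7}$$
We now fix realizations along which all the errors tend to zero. After a change of $o(1)$, we may assume $y_k^2+y_k'^2\le c_k^2/\alpha$.

*Step 3: rearrangement.* Let $e_0,\dots,e_n$ be orthonormal. Define $\phi_0=0$ and
$$\phi_k=\phi_{k-1}+\sqrt{s_k}\,y_k\hat\phi_{k-1}+(\sqrt{v_k}+\sqrt{p_k}\,y_k')e_k,$$
where $\hat\phi=\phi/\|\phi\|$, or $e_0$ if $\phi=0$. By (6), $\|A_nm_n\|=\|\phi_n\|+o(1)$.

Put $v_0=y_0'=0$, $\pi_{jj}=y_j'^2$, and $\pi_{jk}=y_k^2\langle\hat\phi_{k-1},e_j\rangle^2$ for $j<k$. Then $\sum_{j\le k}\pi_{jk}\le c_k^2/\alpha$. Write $\pi_j=\sum_{k\ge j}\pi_{jk}$. Since $p_j+\sum_{k>j}s_k=1$, the Cauchy–Schwarz inequality gives
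$$\langle\phi_n,e_j\rangle=\sqrt{v_j}+b_j\sqrt{\pi_j},\qquad |b_j|\le1.$$
Split $v_j$ into the parts $v_{jk}=v_j\pi_{jk}/\pi_j$ for $k\ge j$. If $\pi_j=0$, assign all of it to $v_{jj}$. Let $v_k'=\sum_{j\le k}v_{jk}$. The triangle inequality, applied for each $k$, gives numbers $\sigma_k\in[-1,1]$ such that
$$\|\phi_n\|^2=\sum_{k}\sum_{j\le k}\big(\sqrt{v_{jk}}+b_j\sqrt{\pi_{jk}}\big)^2=\sum_{k=1}^n\Big(\sqrt{v_k'}+\frac{\sigma_kc_k}{\sqrt\alpha}\Big)^2.\tag{8}$$
Mass has only moved to later indices, so (7) also holds for $v'$. Replace $g_k$ by $\sigma_kg_k$ plus an independent normal variable of variance $1-\sigma_k^2$, and add that variable to $\mathcal G_k$. Then $\mathbb E[Xg_k]=\sigma_kc_k$.

*Step 4: continuous time.* Modify the model by a coin toss that is revealed at time zero. With probability $3\epsilon^2$, reveal $I$ at once and draw all the $g_k$ independently of it. This replaces $q_k$ by $\tilde q_k=(1-3\epsilon^2)q_k+3\epsilon^2$, and multiplies $\mathbb E[Xg_k]$ by $1-3\epsilon^2$. Set
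$$t_k=(1-3\epsilon^2)\sum_{j\le k}v_j'+\epsilon^2k/n.$$
These times increase strictly. For large $N$, (7) gives $t_k\le\tilde q_{k-1}$ and $1-3\epsilon^2\le t_n\le1$.

Build $B$ with increments $B_{t_k}-B_{t_{k-1}}=\sqrt{t_k-t_{k-1}}\,g_k$, using independent Brownian bridges and an independent continuation after $t_n$. For $t\in[t_{k-1},t_k)$, let $\mathcal F_t$ be generated by $\mathcal G_{k-1}$ and the past of $B$. At time $t_n$, reveal $\mathcal G_n$ and $I$. The triple is admissible, and its value is
$$\sum_k\Big(\sqrt{t_k-t_{k-1}}+\frac{\mathbb E[Xg_k]}{\sqrt\alpha}\Big)^2+1-t_n.$$
We have $\sum_k|t_k-t_{k-1}-v_k'|=O(\epsilon^2)$ and $\sum_kc_k^2\le1$. Thus the value differs from (8) by $O(\epsilon)$, with a constant that depends only on $\alpha$. This proves Theorem 1(b). $\square$

## V. Results

We first examine sparse vectors. For a standard normal $g$, let $\mathbb P(|g|>\vartheta)=\rho$ and $\kappa^2=\mathbb E[g^2;|g|>\vartheta]$. Let $\lambda_-<1<\lambda_+$ be the solutions of
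$$\lambda-1-\log\lambda=\kappa^2/\alpha.\tag{9}$$

**Theorem 3.** We always have $\Lambda_{\min}\le\lambda_-$ and $\Lambda_{\max}\ge\lambda_+$. For all $K,\epsilon>0$, there is $\rho_0>0$ such that, if $\rho\le\rho_0$ and $\rho\log(1/\rho)\le K\alpha$, then w.h.p.
$$\delta_S^{\min}\le(1+\epsilon)(1-\lambda_-),\qquad \delta_S^{\max}\le(1+\epsilon)(\lambda_+-1).$$

**Proof:** The following triple is modeled on greedy selection of columns [5], [20]. Put $\delta=\lambda_\pm-1$. By (9), $f(u)=\alpha\delta^2u/(\kappa^2(1+\delta u))$ is a probability density on $[0,1]$. Let $U$ be $\mathcal F_0$-measurable with this density, and set
$$g=\sqrt{\frac{1+\delta U}{U}}\int_0^U\frac{dB_t}{1+\delta t},\qquad X=\frac{{\rm sgn}(\delta)\,g\,1\{|g|>\vartheta\}}{\kappa\sqrt{f(U)}}.$$
The variable $X1\{U\le t\}$ is $\mathcal F_t$-measurable and has mean square $t$, so (1) holds. Conditioning on $U$ gives $a(t)=\sqrt\alpha\,\delta(1-t)/(1+\delta t)$. The value is $\int_0^1(1+\delta)^2(1+\delta t)^{-2}dt=\lambda_\pm$.

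For the second claim, take a $\zeta$-net of the unit sphere on each support. As $\rho\to0$ with $\zeta$ fixed, the logarithm of the number of net points is at most
$$N\big(H(\rho)+\rho\log(3/\zeta)\big)=(1+o(1))N\kappa^2/2.$$
A fixed unit vector has $\|Av\|^2$ beyond $\lambda$ with probability at most $e^{-M(\lambda-1-\log\lambda)/2}$. By convexity of this exponent, for small $\rho$ all net points satisfy $\|Av\|^2-1\in(1+\zeta)[\lambda_--1,\lambda_+-1]$ w.h.p.

Passing to the net changes $\|Av\|^2-1$ by at most $2\zeta\max(\delta_S^{\min},\delta_S^{\max})$. The numbers $1-\lambda_-$ and $\lambda_+-1$ are comparable up to a factor depending on $K$. Taking $\zeta$ small completes the proof. $\square$

In this limit, Theorem 1(a) therefore exhibits both RICs up to a factor $1+o(1)$. For the parameters $\alpha=0.5$ and $\rho=0.1$ of [6], eq. (9) gives $\Lambda_{\min}<0.19$ and $\Lambda_{\max}>2.96$. The Marchenko–Pastur edges there are about $0.31$ and $2.09$.

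The situation is different when the submatrices are nearly square. This is the boundary of the condition $\delta_S^{\min}<1$ that underlies $\ell_0$ reconstruction.

**Theorem 4.** Fix $\alpha\in(0,1)$ and $\epsilon>0$. There are $c_\alpha,C_\alpha>0$ such that, for all sufficiently small $\Delta=\alpha-\rho$,
$$c_\alpha\log^2(1/\Delta)\le\log(1/\Lambda_{\min})\le C_\alpha\log^2(1/\Delta),\tag{10}$$
whereas w.h.p.
$$\big|\Delta\log(1/\lambda^*_{\min})-2H(\alpha)\big|\le\epsilon.\tag{11}$$

Eq. (10) is proved in Appendix C, and (11) in Appendix D. One side of (11) is a union bound as in [2]. Its counterpart for exactly square submatrices is due to Shmalo [21] and Häggblom [22].

Finally, we consider EMC. For $|T|=S$, let $\lambda(T)=\lambda_{\min}(A_T^{\rm T}A_T)$. The ensemble of [6] is $P_\mu(T)\propto e^{-N\mu\lambda(T)/2}$. Given $\mu_1,\dots,\mu_k\ge0$, we call EMC any Markov chain that preserves $\prod_iP_{\mu_i}$ and whose steps have the following form. Each configuration replaces at most one column, and the configurations may be permuted among the $k$ systems. The distance between supports is $|T\setminus T'|$, which is about $\rho(1-\rho)N$ for two random supports.

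**Theorem 5.** There is an absolute constant $C$ such that, for fixed $\alpha\in(0,1)$ and all sufficiently small $\Delta$, the following statements hold w.h.p. over $A$.

(a) Start any EMC from its equilibrium distribution, and let $\mu_i\ge\Delta^{-C}$ and $t\ge1$. Follow the configuration that starts in system $i$ through all exchanges. Except with probability $kte^{-\Delta N}$, it stays within distance $\rho(1-\rho)N/10$ of its initial value for $t$ steps.

(b) For $0\le\mu\le\Delta^{-C}$, we have $P_\mu\{\lambda(T)\le\Delta^{2C}\}\le e^{-\Delta N}$.

The proof is in Appendix D. Every system that typically samples eigenvalues below $\Delta^{2C}$ thus holds a trapped configuration. By (10), message passing reaches far smaller eigenvalues.

## VI. Summary and conclusion

We identified the range of sparse eigenvalues of a Gaussian matrix that is accessible to stable searches. It gives the RICs to leading order for very sparse vectors. For nearly square submatrices, it stops far from the zero-point of the entropy. In that regime, no refinement of a valid upper bound on $\delta_S^{\min}$ can close the gap to a lower bound produced by a stable search.

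Theorem 1(b) does not cover all polynomial-time algorithms, and we have not shown that the greedy method of [5] or EMC is stable. Theorem 5 concerns equilibrium sampling for small $\Delta$, and it does not bound the eigenvalues visited out of equilibrium. We have not determined whether a gap occurs at the parameters simulated in [6], or for the maximum eigenvalue.

## Appendix A. Derivation of the one-step relation

We prove Lemma 1. That averaging over many orthogonal directions produces uniform concentration is an idea of Subag [23], used for algorithmic thresholds in [24].

Fix $k$, and write $p=p_{k-1}$ and $s=s_k$. Consider a unit vector $e\in\mathbb R^M$, a vector $m$ in the unit ball, and a partition $\mathcal P$. We allow at most $(n+1)\zeta^2N$ singletons and $J=J(\zeta,n)$ further classes. This family contains $\mathcal P_{k-1}$ and has at most $(J+1)^N$ members. For $\|d\|\le1$, put $z=(\sqrt p\,d,\sqrt s(m+d))$ and
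$$u=\Big(\sqrt s\,\langle e,Z(m+d)\rangle,\ \ \|(I-ee^{\rm T})[A,Z]z\|-\|z\|\Big).$$
Let $\Psi(A,Z,d)$ be the distance from $u$ to the ellipse
$$\{(\sqrt s\,y,\sqrt{p+s}\,y'):y^2+y'^2\le{\rm w}_{\mathcal P}(d)^2/\alpha\}.$$
Equivalently,
$$\Psi=\max_{\|b\|\le1}\{b\cdot u-\beta_b\,{\rm w}_{\mathcal P}(d)/\sqrt\alpha\},\qquad\beta_b^2=b_1^2s+b_2^2(p+s).$$

First let $A$ and $Z$ be independent Gaussian matrices, and fix $b$. Condition on $Z^{\rm T}e$, and apply (G2) to the independent matrix $\sqrt M(I-ee^{\rm T})[A,Z]$, regarded as having $M-1$ rows. The resulting Gaussian terms that do not involve $d$ have mean zero. The others combine into $\beta_b\langle h,d\rangle/\sqrt M$, with $h$ standard Gaussian.

Couple the empirical law of $h$ on each class optimally to $N(0,1)$. This gives, for all $\|d\|\le1$,
$$\langle h,d\rangle/\sqrt N\le{\rm w}_{\mathcal P}(d)+D(h),$$
where $D^2$ is the size-weighted average of the squared Wasserstein distances. A singleton contributes $2$ in expectation, and the contribution of a class tends to zero as its size grows. Hence $\mathbb ED^2\le2(n+1)\zeta^2+o(1)$. Using (G1) and a finite net of $b$, we obtain
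$$\mathbb E\max_d\Psi(A,Z,d)\le C\zeta+o(1),\tag{12}$$
uniformly in $(e,m,\mathcal P)$, with $C=C(n,\alpha)$.

Now let $F(A)$ be the supremum of $\mathbb E_\nu\Psi(A,Z,d)$ over all laws $\nu$ of $(Z,d)$ such that $\|d\|\le1$, $\mathbb E_\nu dd^{\rm T}\preceq\theta I$, and $Z$ has density at most $e^R$. The function $\max_d\Psi$ is $2$-Lipschitz in $Z$. Thus (G1) and (12) give $\mathbb EF\le C\zeta+o(1)$. Moreover,
$$|F(A)-F(\tilde A)|\le\sup_\nu\mathbb E_\nu\|(A-\tilde A)d\|\le\sqrt\theta\,\|A-\tilde A\|_F.$$
Therefore $\mathbb P(F>\mathbb EF+\zeta)\le e^{-M\zeta^2/2\theta}$.

Since $\theta\to0$, this bound survives a union over all the partitions and over $\zeta$-nets of $e$ and $m$. Moving to the nets changes $\Psi$ by at most $C\zeta(1+\|A\|+\|Z\|)$, and $\mathbb E_\nu\|Z\|$ is bounded. Outside a set of matrices of probability $2e^{-N}$, we thus have $F(A)\le C\zeta+o(1)$ for all $(e,m,\mathcal P)$ at once.

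The matrix $A_{k-1}$ has density $e^{o(N)}$, so it avoids this set w.h.p. Take $m=m_{k-1}$, $\mathcal P=\mathcal P_{k-1}$, and a unit vector $e$ with $r_{k-1}=\|r_{k-1}\|e$. The conditional law of $(Z_k,d_k)$ is one of the laws $\nu$. Hence $\Psi(A_{k-1},Z_k,d_k)=o(1)$ if $\zeta\to0$ slowly.

Finally, $r_k=r_{k-1}+[A_{k-1},Z_k]z$ and $\|z\|^2=v_k$, while $\langle e,A_{k-1}d_k\rangle=o(1)$ by (4). Splitting $r_k$ along $e$ and its complement gives (6). $\square$

## Appendix B. Message passing for RIC estimation

We prove Theorem 1(a) by approaching the value of any admissible triple. Fix a large $n$, and put
$$g_k=\sqrt n(B_{k/n}-B_{(k-1)/n}),\qquad X_k=\mathbb E(X|\mathcal F_{k/n}),\qquad X_{-1}=0.$$
By (1), $X_n=X$. Sampling the conditional laws in order realizes each $X_k$ as a function of $g_1,\dots,g_k$ and a finite Gaussian seed $\omega$ that is independent of all the $g_j$.

Let $U$ be a uniform variable on $[0,1]$ obtained from a further coordinate of $\omega$. The process
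$$\Xi(u)=\sum_{j=0}^n(X_j-X_{j-1})1\{j+U\le u\}$$
has orthogonal increments and a continuous mean square. Let $u_k$ be the first time at which the mean square equals $k/n$. Since $\Xi(k+1)=X_k$, condition (1) gives $u_k\le k+1$.

Let $f_1$ be an unused coordinate of $\omega$, and put $f_{k+1}=\sqrt n(\Xi(u_k)-\Xi(u_{k-1}))$. The $f_k$ are orthonormal, $f_k$ depends only on $(\omega,g_1,\dots,g_{k-1})$, and $X=n^{-1/2}\sum_{k\ge2}f_k$. Approximation followed by Gram–Schmidt gives orthonormal, piecewise linear Lipschitz functions $\tilde f_k$ of the same variables that are arbitrarily close to the $f_k$ in $L^2$.

Draw independent seeds $\omega_1,\dots,\omega_N$. For $k=1,\dots,n+1$, compute:

1. $\mathbf f_k=N^{-1/2}(\tilde f_k(\omega_i,h_{1,i},\dots,h_{k-1,i}))_{i\le N}$.
2. $\mathbf u_k$, the normalized component of $A\mathbf f_k$ orthogonal to $\mathbf u_1,\dots,\mathbf u_{k-1}$.
3. $\mathbf h_k$, the component of $\sqrt MA^{\rm T}\mathbf u_k$ orthogonal to $\mathbf f_1,\dots,\mathbf f_k$.

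We use Bolthausen's conditioning argument [25]. Given the products computed so far, the block of $A$ orthogonal to all queried vectors on both sides is still Gaussian with independent entries. Thus $\mathbf h_k$ differs from a fresh standard Gaussian vector by a vector whose norm is bounded in probability. By induction and the law of large numbers, the $\mathbf f_k$ are asymptotically orthonormal.

For $j<k$, the vector $A\mathbf f_j$ lies in the span of $\mathbf u_1,\dots,\mathbf u_{k-1}$. The component in step 2 is therefore fresh Gaussian, with norm $1+o(1)$. Also, $\langle\mathbf u_j,A\mathbf f_k\rangle=\langle\mathbf h_j,\mathbf f_k\rangle/\sqrt M+o(1)$. Hence, with an error that is $o(1)$ in norm,
$$A\mathbf f_k=\mathbf u_k+\alpha^{-1/2}\sum_{j<k}\mathbb E[g_j\tilde f_k]\,\mathbf u_j+o(1).$$

Put $\mathbf x=n^{-1/2}\sum_{k\ge2}\mathbf f_k$ and $g_{n+1}=0$. Up to an arbitrarily small approximation error,
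$$\|A\mathbf x\|^2=\sum_{j=1}^{n+1}\Big(\frac{1\{j\ge2\}}{\sqrt n}+\frac{\mathbb E[Xg_j]}{\sqrt\alpha}\Big)^2.$$
As $\mathbb E[Xg_j]=\sqrt n\int_{(j-1)/n}^{j/n}a$ for $j\le n$, this sum tends to (2) as $n\to\infty$.

The vector $\mathbf x$ is arbitrarily close to $N^{-1/2}$ times a vector of independent copies of $X$. The distance from the latter to $\Sigma$ is $o(1)$. We output the point of $\Sigma$ nearest to $\mathbf x$, and choose the approximation so that this rounding moves $\mathbf x$ by at most $\eta/3$.

Finally, all operations before rounding are Lipschitz when $\|A\|\le K_\alpha$, the frames are nearly orthonormal, and the normalizing factors are near one. For a $\tau$-pair, this gives $\|\mathbf x(A)-\mathbf x(A')\|\le C\|A-A'\|\le C'\sqrt\tau$ w.h.p. A small constant $\tau$ proves $\eta$-stability. $\square$

## Appendix C. Calculation of the threshold near $\rho=\alpha$

*Lower bound on $\Lambda_{\min}$.* Take an admissible triple with value at most $\lambda>0$. Reverse the sign of $B$, so that $\int_0^1(1-a/\sqrt\alpha)^2\le\lambda$. Let $U=\log(\Delta/(8\sqrt\lambda))$, which we may assume to be positive. For $0\le u\le U$, put
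$$s=e^{-2u},\qquad W=\frac{B_1-B_{1-s}}{\sqrt s},\qquad Z=\sqrt{\alpha/s}\,X,\qquad z=\mathbb E(Z|\mathcal F_{1-s}).$$
By (1), $\mathbb E(Z-z)^2\le\alpha$. By the Cauchy–Schwarz inequality, $\mathbb EZW\ge\alpha(1-\sqrt{\lambda/s})$. Define
$$Q=\begin{cases}2ZW-(Z-z)^2,&|z|\le2L,\\ 1-(Z-z-W)^2,&|z|>2L,\end{cases}$$
where $L\ge2$ satisfies $6\mathbb E[W^2;|W|>L]\le\Delta/4$ and $L^2=O(\log(1/\Delta))$. Since $W$ is independent of $z$,
$$\mathbb EQ=\mathbb E[2(Z-z)W-(Z-z)^2]\ge\alpha-\Delta/4.$$

When $|W|>L$, we have $Q\le6W^2$. When $|W|\le L$, the first expression for $Q$ is at most $2L|Z|1\{|Z|\le6L\}$, and the second is at most $1\{|Z|>1\}$. Write $|Z|=e^{u-Y}$, where $Y=-\log|\sqrt\alpha X|$. As $\mathbb P(Y<\infty)\le\alpha-\Delta$, we obtain
$$\Delta/2+\mathbb P(u\le Y<\infty)\le2L\,\mathbb E[e^{u-Y};\,u\le Y+\log6L].$$
Multiply by $be^{bu}$ with $b=1/(24L^2)$, and integrate over $[0,U]$. With $V=\mathbb E[e^{b\min(Y,U)};Y<\infty]$, the result is
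$$\frac\Delta2(e^{bU}-1)+V-1\le12L^2b(6L)^bV\le V.$$
Hence $U\le24L^2\log(1+2/\Delta)$, which gives the right inequality in (10).

*Upper bound on $\Lambda_{\min}$.* We spend the available columns at successively finer scales, in the spirit of differencing for number partitioning [26]. Put
$$\vartheta^2=\tfrac12\log(1/\Delta),\qquad y=\vartheta/8,\qquad K=32/\sqrt\alpha.$$
Let $d_k=\sqrt\Delta(1-K/\vartheta^2)^{k-1}$, $\beta_k=d_k-d_{k+1}$ and $\beta_0=0$. Let $J$ be the largest integer with $d_{J+1}\ge\Delta$. Then $J\ge c\log^2(1/\Delta)$ for some $c=c(\alpha)>0$.

Divide $[0,1]$ into consecutive intervals $I_k$ of length $2^{-k}$ for $k\le J$, followed by $I_{J+1}$ of length $2^{-J}$. Let $g_k$ be the normalized increment of $B$ on $I_k$. At time zero, draw a label that equals $0$ with probability $\alpha-d_1$ and $k\in\{1,\dots,J\}$ with probability $\beta_k/\mathbb P(g>\vartheta)$, and is blank otherwise. This is possible for small $\Delta$, since $\mathbb P(g>\vartheta)\ge\Delta^{1/3}$.

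Let $E_0=\{\text{label}=0\}$ and $E_k=\{\text{label}=k,\ g_k>\vartheta\}$. These events are disjoint, and $E_{<k}=\bigcup_{j<k}E_j$ has probability $\alpha-d_k$. Define
$$X=\sum_{k=1}^{J+1}\sqrt{\frac{(1-y^2\beta_{k-1})|I_k|}{\alpha-d_k}}\;g_k1_{E_{<k}}+y\sum_{k=1}^J\sqrt{|I_{k+1}|}\;1_{E_k}.$$
The terms are orthogonal, $\mathbb EX^2=1$, and $\mathbb P(X\ne0)\le\alpha-d_{J+1}\le\rho$. The Brownian increments and jumps completed by time $t$ have total mean square at least $t$, and they are orthogonal to the rest of $X$. Thus (1) holds.

On $I_k$ with $k\le J$, we use $\beta_{k-1}\le2\beta_k$ and $\vartheta^2\beta_k=Kd_k$ to get
$$a\ge\sqrt{(\alpha-d_k)(1-y^2\beta_{k-1})}+\frac{y\vartheta\beta_k}2\ge\sqrt\alpha-\frac{d_k}{\sqrt\alpha}+\frac{\vartheta^2\beta_k}{32}=\sqrt\alpha.$$
Let $\chi=\sqrt\alpha/a$ on these intervals and $\chi=0$ on $I_{J+1}$. Adjoin an independent Brownian motion $B'$, and replace $dB$ by $-\chi\,dB+\sqrt{1-\chi^2}\,dB'$. The new triple has value $2^{-J}$. $\square$

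## Appendix D. Entropy and Monte Carlo sampling near $\rho=\alpha$

Throughout this appendix, $\Delta$ is small, $H=H(\rho)$ and $\xi=64\Delta\log(1/\Delta)$. Define the *depth* of $T$ as $\frac\Delta2\log(1/\lambda(T))$. Let $\mathcal N(s)$ be the number of supports of depth at least $s$.

**Lemma 2.** Fix $\epsilon\in(0,1)$, and let $\Delta$ be sufficiently small. For each fixed $s\ge0$, w.h.p. $\mathcal N(s)\le e^{N(H-s+\xi)}$. If also $s\le(1-\epsilon)H$, then w.h.p. $\mathcal N(s)\ge e^{N(H-s-\xi)}$.

Eq. (11) follows at once from this lemma.

**Proof:** The upper bound follows from (G3) and Markov's inequality. For the lower bound, put $s'=s+\xi/2$, $1+\beta=e^{2s'/\Delta}$ and $b=\beta/(1+\beta)$. Draw a list of $J=\lceil e^{Ns'}\rceil$ independent uniform supports. Let $x$ be a uniform unit vector on a uniform member of the list, and let $Z=\mathbb E_xe^{-M\beta\|Ax\|^2/2}$. Then
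$$\mathbb E_AZ=(1+\beta)^{-M/2},\qquad\frac{\mathbb E_AZ^2}{(\mathbb E_AZ)^2}=\mathbb E_{x,x'}\big(1-b^2\langle x,x'\rangle^2\big)^{-M/2}.\tag{13}$$

Let $Y$ be the squared norm of $x$ on the support of $x'$. Given $Y$, the overlap is $\sqrt Y\,t$, where $t$ has density at most $\sqrt S(1-t^2)^{(S-3)/2}$. If $Y\le(S-3)/M$, the inequality $1-Yt^2\ge(1-t^2)^Y$ bounds the conditional expectation in (13) by $2\sqrt S$. For every $Y$, it is at most $2\sqrt S(1+\beta)^{(M-S+3)/2}=O(\sqrt Ne^{Ns'})$.

For independent uniform supports, $\mathbb P(Y>(S-3)/M)\le e^{-Ns'}$. To see this, choose $\epsilon'>0$ independent of $\Delta$ with $2H(\epsilon')<\epsilon H/4$. The supports are within distance $\epsilon'N$ with probability at most $e^{-N(1-\epsilon/4)H+o(N)}$. Otherwise, $x$ must have squared norm at most $2\Delta/\alpha$ on $\epsilon'N$ prescribed coordinates of its support. The lower tail of the beta distribution bounds this probability by $(C\Delta/\epsilon')^{\epsilon'N/2}$. Both bounds suffice when $\Delta$ is small.

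The two vectors use the same member of the list with probability $1/J$. The ratio in (13) therefore has mean $O(\sqrt N)$ over the list, and it is at most $N$ w.h.p. For such a list, the Paley–Zygmund inequality shows that, with probability at least $1/(4N)$, some member has $\lambda(T)\le\beta^{-1}\log(1+\beta)+o(1)$.

The minimum of $\sqrt{\lambda(T)}$ over the list is $1$-Lipschitz in $A$. By (G1), w.h.p. some member has $\lambda(T)\le2\beta^{-1}\log(1+\beta)\le e^{-2s/\Delta}$. Given $A$, this event has probability at most $J\mathcal N(s)/\binom NS$. Hence $\mathcal N(s)\ge\binom NS/(2J)$ w.h.p. $\square$

**Proof of Theorem 5:** Put $s(\mu)=\frac\Delta2\log\mu$, and choose $C$ so that $s(\Delta^{-C})=100\xi$. For $\mu\ge\Delta^{-C}$, let $s$ be the largest multiple of $\xi$ not exceeding $\min(s(\mu),0.9H)$. Only finitely many values of $s$ occur. The estimates below therefore hold w.h.p. for all $\mu$ simultaneously.

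*Typical configurations.* Call $T$ *deep* if its depth is at least $s-\xi$. Suppose first that $s(\mu)\le0.9H$. Supports of depth at least $s+2\xi$ have $\mu\lambda(T)\le\Delta^{128}$. By Lemma 2,
$$\sum_Te^{-N\mu\lambda(T)/2}\ge e^{N(H-s-4\xi)}.\tag{14}$$
Supports that are not deep have $\mu\lambda(T)\ge\Delta^{-128}$, so their total probability is at most $e^{-N}$. Since $\lambda(T)$ decreases stochastically as $\mu$ grows, this also holds when $s(\mu)>0.9H$.

At $\mu=\Delta^{-C}$, eq. (14) and the bound on $\mathcal N(200\xi)$ give part (b). Smaller $\mu$ follow by the same monotonicity.

*Isolation.* Define $r<1/2$ by $H(r)=s/20$, and let $\ell=\lfloor rN\rfloor$. Since $100\xi\le s\le H$, concavity of the entropy gives $\Delta\le r\le\rho(1-\rho)/10$. Also, $s/r\le20\log(e/r)\le40\log(1/\Delta)$. At most $e^{Ns/10}$ supports lie at distance $\ell$ from a given one.

Call a deep $T$ *leaky* if some $T'$ at distance $\ell$ has depth at least $s/2$. We count such pairs on the event $\|A\|\le K_\alpha$, in two cases.

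- The least singular value of $A_{T\cap T'}$ is at most $\Delta^{60}$. By (G3), this has probability at most $\Delta^{58rN}\le e^{-1.45sN}$.
- It exceeds $\Delta^{60}$. A unit vector $x'$ on $T'$ with $\|Ax'\|\le e^{-s/2\Delta}$ must then have norm at least $\Delta^{61}$ on $T'\setminus T$. Project $A_{T'\setminus T}$ orthogonally to the columns in $T\cap T'$. The result has least singular value at most $\Delta^{-61}e^{-s/2\Delta}$. Given $A_T$, it is an $(M-S+\ell)\times\ell$ Gaussian matrix, so (G3) bounds the conditional probability by $e^{-N(s/2-\xi)}$. The probability that $T$ is deep is at most $e^{-N(s-2\xi)}$.

There are at most $e^{N(H+s/10)}$ pairs. Hence, w.h.p., at most $e^{N(H-1.3s)}$ supports are leaky. If $s(\mu)\le0.9H$, their total probability is at most $e^{-N\xi}$ by (14). Otherwise $1.3s>H$, and there are none.

*The barrier.* Let $\mathcal B$ consist of the supports at distance $\ell$ from some deep support that is not leaky. Lemma 2 gives $|\mathcal B|\le e^{N(H-0.9s+2\xi)}$. Every member of $\mathcal B$ has depth below $s/2$. For any $\mu'\ge0$, at least $\mathcal N(s/2)$ supports are therefore at least as likely as that member. Consequently,
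$$P_{\mu'}(\mathcal B)\le|\mathcal B|/\mathcal N(s/2)\le e^{-N(0.4s-3\xi)}\le e^{-N\xi}\qquad\text{for all }\mu'\ge0.$$
The same set is thus a bottleneck at every temperature; see [27] for related criteria for slow tempering.

The configuration in system $i$ is initially deep and not leaky, except with probability $2e^{-N\xi}$. Its distance from the starting point changes by at most one per step, so it must enter $\mathcal B$ to reach distance $\ell$. By stationarity, some system occupies $\mathcal B$ during the first $t$ steps with probability at most $kte^{-N\xi}$. Since $\xi>\Delta$, this proves part (a). $\square$
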